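\documentclass[aps,prx,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}

\usepackage{amsthm,bm,dsfont,physics}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\id}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Pauli tomography of non-iid sources with exponentially fewer samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The time-averaged state of an $n$-qubit source that drifts or reacts to past outcomes is known to be learnable from $\tilde{\mathcal O}(3^nr^2/\epsilon^2)$ random Pauli basis measurements, where $r$ is the target rank and $\epsilon$ the trace-norm accuracy. We replace $3^n$ by an explicit factor that decreases from $(21/8)^n$ at $r=1$ to $(5/2)^n$ at full rank. The saving is exponential at every rank and comes entirely from the data processing, in which each outcome is inverted by a rule that depends on earlier outcomes. Our guarantee follows from a bound in the Ky Fan $r$-norm that holds for arbitrary states. At high accuracy this bound is optimal for every $r$, up to factors polynomial in $n$, even for i.i.d.\ sources. In particular, the sample complexity in operator norm is $(21/8)^n/\epsilon^2$ up to a factor $\mathcal O(n)$. For global $2$-designs in dimension $d$, we also show that adaptive sources require only the optimal $\mathcal O(dr^2/\epsilon^2)$ samples whenever $r/\epsilon\gtrsim\log\log d$.
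\end{abstract}

\maketitle

\section{Introduction}

Quantum state tomography turns measurement records into a density matrix, and its basic cost is the number of systems it consumes~\cite{haah,guta}. The most accessible scheme for $n$ qubits measures each qubit in a random Pauli basis. For independent and identically distributed (i.i.d.) copies of a rank-$r$ state, projected least squares (PLS) then reaches trace-norm accuracy $\epsilon$ with $\tilde{\mathcal O}(3^nr^2/\epsilon^2)$ samples~\cite{guta}. A Frobenius-norm analysis gives $\mathcal O(10^n/\epsilon^2)$ for arbitrary states~\cite{yu,acharya1}, which is nearly optimal~\cite{acharya2}. The same analysis yields $\mathcal O(5^nr/\epsilon^2)$ at rank $r$.

Real sources change during a run, possibly in response to earlier outcomes~\cite{vanenk}. Zambrano~\cite{zambrano} proved that the PLS rates survive in this setting if the target is the average $\bar\rho_N$ of the states actually prepared. Theorem~1 of that work guarantees, with probability $1-\delta$,
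\begin{equation}\label{eq:goal}
\|\hat\rho-\bar\rho_N\|_1\le\epsilon+2\min\{\Sigma_r(\bar\rho_N),\Sigma_r(\hat\rho)\},
\end{equation}
where $\Sigma_r$ is the sum of all but the $r$ largest eigenvalues. In dimension $d$, and to leading order in $\epsilon$, it requires
\begin{equation}\label{eq:old}
N=\frac{32\cdot3^nr^2}{\epsilon^2}\log\frac{2d}{\delta}\quad\text{(Pauli bases)},\qquad
N=\frac{64\,dr^2}{\epsilon^2}\log\frac{2d}{\delta}\quad\text{(global $2$-designs)}.
\end{equation}

The factor $3^n$ can be traced to one qubit. The usual single-shot estimator of a qubit state $\rho$ has second moment $2\id+\rho$, whose norm is $3$ for a pure state. For the source $\ket{0}^{\otimes n}$, the usual linear estimator therefore has mean squared operator-norm error at least $(3^n-1)/N$. However, a qubit measured in a random Pauli basis has six outcomes, so there are many unbiased estimators. One of them has second moment $21/8$ along $\ket0$ for \emph{every} state, at the price of a larger second moment along $\ket1$. Can this freedom be used when the directions that matter are unknown, entangled, and chosen by a reactive source?

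We show that it can. Our estimator records the directions in which its past second moments have been large, and protects them in the next round. Our main result is that the factor $3^n$ in Eq.~\eqref{eq:old} can be replaced, with the same leading constant, by
\begin{equation}\label{eq:vbounds}
v_{n,r}\le\min\left\{\left(\frac{21}{8}\right)^{n},\ \left(\frac52\right)^{n}\left(\frac dr\right)^{1/11}\right\},\qquad d=2^n.
\end{equation}
To our knowledge this is new for i.i.d.\ sources as well. Since $v_{n,r}r^2\le5^nr\,(r/d)^{10/11}$, it also gains an exponential factor over the Frobenius-norm bound whenever $r\le d^{1-c}$ for a fixed $c>0$.

The result is proved in the Ky Fan $r$-norm, in which we give a matching lower bound for every $r$. We also treat the other half of Eq.~\eqref{eq:old}. For global $2$-designs, the factor $\log d$ can be traded for an additive $\log\log d$ term without changing the estimator.

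Section~\ref{sec:pauli} presents the Pauli estimator, its guarantees, and the lower bounds. Section~\ref{sec:design} deals with global $2$-designs, and Section~\ref{sec:conclusions} discusses related approaches and open questions. The appendices contain the proofs.

\section{Robust tomography with random Pauli bases}\label{sec:pauli}

\subsection{Non-i.i.d.\ physical model}

We use the model of Ref.~\cite{zambrano}. The $\sigma$-algebra $\mathcal F_{t-1}$ contains everything that happened before the measurement of round $t$, including variables hidden from the experimenter. The state $\rho_t$ of round $t$ is any $\mathcal F_{t-1}$-measurable density matrix. It is measured with a fixed POVM $\{\Pi_y\}$, so the outcome $Y_t$ obeys
\begin{equation}
P(Y_t=y\mid\mathcal F_{t-1})=\tr(\Pi_y\rho_t).
\end{equation}
We call such a source \emph{adaptive}. The target is the random state $\bar\rho_N=\frac1N\sum_{t=1}^N\rho_t$.

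For random Pauli bases, the basis and result on one qubit are summarized by a Bloch vector $\bm y\in\{\pm\bm e_1,\pm\bm e_2,\pm\bm e_3\}$. An outcome is a list $y=(\bm y_1,\dots,\bm y_n)$, and
\begin{equation}
\Pi_y=\bigotimes_{j=1}^n\frac{\id+\bm y_j\cdot\bm\sigma}{6}.
\end{equation}
The upper bounds use only the first three moments of these six vectors. They therefore hold for tensor products of any single-qubit $3$-designs.

\subsection{What the error measure represents}

We write $\|\cdot\|_p$ for the Schatten norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the operator norm. The Ky Fan norm $\|H\|_{(r)}$ is the sum of the $r$ largest singular values of $H$. It equals the operator norm at $r=1$ and the trace norm at $r=d$. For Hermitian $H$ we also use the one-sided version
\begin{equation}
\kappa_r(H)=\max_{T\in\mathcal T_r}\tr(TH),\qquad
\mathcal T_r=\{T:\ 0\preceq T\preceq\id,\ \tr T\le r\}.
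\end{equation}
This is the sum of the positive parts of the $r$ largest eigenvalues. It is monotone and subadditive, and $\kappa_r(\pm H)\le\|H\|_{(r)}\le\kappa_r(H)+\kappa_r(-H)$.

An estimate with Ky Fan error $\epsilon$ thus predicts the probability of every projector of rank at most $r$ to within $\epsilon$. This is meaningful whatever the rank of $\bar\rho_N$, which drift tends to increase.

\subsection{Estimation protocol}

For a vector $\bm u\in\mathbb R^3$ with $|\bm u|\le1$, define the single-qubit estimator
\begin{equation}\label{eq:qubit}
D_{\bm u}(\bm y)=\frac{\id+\bm m\cdot\bm\sigma}{2},\qquad
\bm m=3\bm y+\frac12\bm u-\frac32(\bm u\cdot\bm y)\,\bm y .
\end{equation}
The usual estimator is $\bm u=0$. In general, $D_{\bm u}$ is the minimum-variance dual frame~\cite{dariano,zhu,innocenti} of the state with Bloch vector $\bm u/2$. Here $\bm u$ will describe the direction to be protected, and it need not be related to the state.

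Fix $p\ge1$. Given a weight $W\succeq0$ on $n$ qubits, we build an estimator $\mathsf D_W(y)$ one qubit at a time. Let $\Omega=(\tr_{2\cdots n}W^p)^{1/p}$, and let $\bm u$ be the Bloch vector of $\Omega/\tr\Omega$, with $\bm u=0$ if $W=0$. Then set
\begin{equation}\label{eq:recursion}
W'=\tr_1\!\left[(D_{\bm u}(\bm y_1)^2\otimes\id)\,W\right],\qquad
\mathsf D_W(y)=D_{\bm u}(\bm y_1)\otimes\mathsf D_{W'}(\bm y_2,\dots,\bm y_n),
\end{equation}
where $\mathsf D=1$ when no qubit is left. The rule applied to each qubit depends on the outcomes of the preceding qubits.

The performance of this rule is governed by
\begin{equation}\label{eq:K}
K_p=\max_{0\le u\le1}\frac{\frac52+\frac{u^2}{8}}{\left[\left(\frac{1+u}{2}\right)^p+\left(\frac{1-u}{2}\right)^p\right]^{1/p}},\qquad
v_{n,r}=\min_{1\le p\le11/10}K_p^n\,r^{1/p-1}.
\end{equation}
Appendix~\ref{app:proofs} shows that $v_{n,r}$ satisfies Eq.~\eqref{eq:vbounds}, that $v_{n,r}\ge v_{n,d}=(5/2)^n$, and that $v_{n,1}=(21/8)^n$.

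Given a target rank $1\le r\le d$ and a failure probability $\delta\in(0,1)$, let $p$ attain the minimum in Eq.~\eqref{eq:K}, and put
\begin{equation}\label{eq:tau}
R=\left(\frac52\right)^n,\qquad \tau=\sqrt{\frac{2v_{n,r}\log(3d/\delta)}{N}} .
\end{equation}
The protocol is as follows.
\begin{enumerate}
\item \textit{Data collection.} Measure each of the $N$ systems in a uniformly random Pauli basis, and store the outcomes in time order.

\item \textit{Sequential estimation.} Start from $V_0=0$. For $t=1,\dots,N$, compute
\begin{equation}\label{eq:weights}
W_t=\left(\id+e^{\mu_t\id-\tau V_{t-1}/R^2}\right)^{-1},\qquad
\hat\rho_t=\mathsf D_{W_t}(Y_t),\qquad
V_t=V_{t-1}+\hat\rho_t^2 .
\end{equation}
The number $\mu_t$ is fixed by $\tr W_t=r$. If $r=d$, take $W_t=\id$. Finally, let $\hat L_N=\frac1N\sum_t\hat\rho_t$.

\item \textit{Projection.} Output the density matrix $\hat\rho$ nearest to $\hat L_N$ in Frobenius norm.
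\end{enumerate}
The second step can be carried out after the experiment. Its cost per round is dominated by diagonalizing one $d\times d$ matrix.

\subsection{Non-asymptotic guarantees}

The analysis has three parts, all proved in Appendix~\ref{app:proofs}. The first says that the recursion protects any given weight against all states at once.

\begin{lemma}\label{lem:shot}
For every $p\ge1$ and $W\succeq0$, the operator $\mathsf D_W(y)$ is Hermitian, has unit trace, and has norm at most $(5/2)^n$. If $Y$ is the outcome of measuring any $n$-qubit state $\rho$, then
\begin{equation}
\E\,\mathsf D_W(Y)=\rho,\qquad \E\tr\!\left[W\mathsf D_W(Y)^2\right]\le K_p^n\|W\|_p .
\end{equation}
\end{lemma}

The update~\eqref{eq:weights} turns this control of one weight per round into control of the $r$ largest eigenvalues of $V_N$. This step follows the idea of Blackwell approachability~\cite{blackwell}, implemented by a variant of the matrix multiplicative weights used in online principal component analysis~\cite{warmuth}.

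\begin{proposition}\label{prop:concentration}
Suppose that $\tau\le1/4$. For every adaptive source, with probability at least $1-\delta$, both signs satisfy
\begin{equation}
\kappa_r\!\left(\pm(\hat L_N-\bar\rho_N)\right)\le r\tau(1+3\tau).
\end{equation}
\end{proposition}

The last part extends the projection bound of Ref.~\cite{guta} from the operator norm to $\kappa_r$.

\begin{lemma}\label{lem:projection}
Let $L$ be Hermitian with unit trace, let $\hat\rho$ be the density matrix nearest to $L$ in Frobenius norm, and let $\omega$ be a state. If $\kappa_r(\pm(L-\omega))\le\epsilon/4$ for both signs, then
\begin{equation}
\|\hat\rho-\omega\|_{(r)}\le\epsilon,\qquad
\|\hat\rho-\omega\|_1\le\epsilon+2\min\{\Sigma_r(\omega),\Sigma_r(\hat\rho)\}.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:main}
Let an arbitrary adaptive source of $n$ qubits be measured in random Pauli bases. Fix $1\le r\le d$, $\epsilon>0$ and $\delta\in(0,1)$, and suppose that
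\begin{equation}\label{eq:main}
N\ge\frac{32\,v_{n,r}\,r^2(1+\epsilon/r)^2}{\epsilon^2}\log\frac{3d}{\delta}.
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}
\|\hat\rho-\bar\rho_N\|_{(r)}\le\epsilon\qquad\text{and}\qquad
\|\hat\rho-\bar\rho_N\|_1\le\epsilon+2\min\{\Sigma_r(\bar\rho_N),\Sigma_r(\hat\rho)\}.
\end{equation}
The rank need not be known. If the protocol is run with target rank $1$, these conclusions hold simultaneously for all pairs $(r,\epsilon)$ that satisfy Eq.~\eqref{eq:main} with $(21/8)^n$ in place of $v_{n,r}$.
\end{theorem}

The source model, the measurements and the trace-norm guarantee are those of Ref.~\cite{zambrano}. The gain $3^n/v_{n,r}$ lies between $(8/7)^n$ and $(6/5)^n$.

\subsection{Limits of Pauli basis data}

Equation~\eqref{eq:K} was derived from one particular estimator. The next theorem shows that it describes the information contained in the data.

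\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$, and for each $n$ a threshold $\epsilon_n>0$, with the following property. Let $\epsilon\le\epsilon_n$, and consider any estimator based on $N$ i.i.d.\ copies measured in uniformly random Pauli bases.
\begin{enumerate}
\item[(a)] If, for every state, its Ky Fan $r$-norm error is at most $\epsilon$ with probability at least $2/3$, then
\begin{equation}
N\ge\frac{c}{n^6}\,\frac{v_{n,r}\,r^2}{\epsilon^2}.
\end{equation}
The factor $n^6$ can be omitted for $r=1$ and for $r=d$.
\item[(b)] Let $2\le r\le d$. If, for every state of rank at most $r$, its trace-norm error is at most $\epsilon$ with probability at least $2/3$, then $N\ge c\,(5/2)^nr^2/\epsilon^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) and Theorem~\ref{thm:main} determine the high-accuracy sample complexity in every Ky Fan norm up to factors polynomial in $n$, for i.i.d.\ and adaptive sources alike. In particular, the base $21/8$ is optimal for the operator norm. Part (b) shows that a promise of exact rank $r\ge2$ could reduce $v_{n,r}$ by at most a further factor $\min\{1.05^n,(d/r)^{1/11}\}$, up to logarithms.

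\section{Robust tomography with global 2-designs}\label{sec:design}

\subsection{Estimation protocol}

Now let $d\ge2$ be arbitrary, and let the POVM be $\{\frac dMP_k\}_{k=1}^M$, where the rank-one projectors $P_k$ form a complex projective $2$-design. We keep the PLS estimator of Refs.~\cite{guta,zambrano}. Its single-shot estimator is $\hat\rho_t=(d+1)P_{Y_t}-\id$, which has conditional mean $\rho_t$. The average $\hat L_N$ is projected onto the density matrices as before.

\subsection{Non-asymptotic guarantees}

For i.i.d.\ sources, bounds without $\log d$ were obtained for the uniform POVM~\cite{guta} and for Clifford ensembles~\cite{zhao}. Those proofs use independence and higher moments of the measurement. The following result needs neither.

\begin{theorem}\label{thm:design}
There is a universal constant $C$ such that the following holds for every $2$-design, every adaptive source, $1\le r\le d$, $\epsilon\in(0,2]$ and $\delta\in(0,1)$. If
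\begin{equation}\label{eq:design}
N\ge C\left(\frac{dr^2+d\sqrt r\log(4/\delta)}{\epsilon^2}+\frac{dr}{\epsilon}\log\log\frac{16d}{r}\right),
\end{equation}
then the PLS estimator satisfies Eq.~\eqref{eq:goal} with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:design}. At constant confidence, Eq.~\eqref{eq:design} is $\mathcal O(dr^2/\epsilon^2)$ as soon as $r/\epsilon\ge\log\log(16d/r)$. For small $\epsilon$ this matches the lower bound for all single-copy measurements on i.i.d.\ sources, including adaptively chosen ones~\cite{haah,nayak}.

\section{Conclusions}\label{sec:conclusions}

We have shown that random Pauli basis data determine the time-averaged state of an adaptive source with exponentially fewer samples than the PLS guarantee requires. The gain carries over to process tomography with Pauli inputs and measurements. Reference~\cite{zambrano} reduces that task to an operator-norm bound for the Choi state, so Proposition~\ref{prop:concentration} replaces its factor $3^{2n}$ by $(21/8)^{2n}$.

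The freedom to choose a dual frame has been used to reduce the variance of expectation values~\cite{dariano,innocenti,fischer,malmi}, with exponential gains for some product observables~\cite{caprotti}. Those methods fit the frame to a state or to given observables. Our construction changes it from qubit to qubit and from round to round, which gives a worst-case bound on the whole error matrix. A different route is available for identical copies of an exactly pure state, where a tailored Pauli protocol needs only $\tilde{\mathcal O}(2^n/\epsilon^2)$ copies~\cite{grewal}.

Three questions remain. We do not know whether the trace-norm lower bound of Theorem~\ref{thm:lower}(b) is attainable at every rank. We do not know whether reactive sources can force the $\log\log d$ term in Theorem~\ref{thm:design}. Finally, Theorem~\ref{thm:main} does not cover all local $2$-designs. A four-outcome qubit measurement has a unique dual frame, so any gain there would need another mechanism.

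\appendix

\section{Statistical tools}\label{app:tools}

We write $\E_{t-1}$ for the expectation conditioned on $\mathcal F_{t-1}$. The letters $c$ and $C$ denote positive universal constants whose values may change from line to line.

\subsection{Concentration inequalities}

Let $Z_t\in[0,b]$ be adapted and let $0<\gamma\le1$. With probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:chernoff}
\sum_{t=1}^NZ_t\le(1+\gamma)\sum_{t=1}^N\E_{t-1}Z_t+\frac{b\Lambda}{\gamma}.
\end{equation}
Indeed, $e^x\le1+(1+\gamma)x$ on $[0,\gamma]$. Hence $\exp\{\frac\gamma b\sum_{s\le t}[Z_s-(1+\gamma)\E_{s-1}Z_s]\}$ is a supermartingale, and Markov's inequality applies.

We also use two standard results, both recalled in Ref.~\cite{tropp}. The first is Freedman's inequality. If $\xi_t$ are real martingale differences with $|\xi_t|\le b$ and $\E_{t-1}\xi_t^2\le a$, then with probability at least $1-e^{-\Lambda}$,
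\begin{equation}\label{eq:freedman}
\sum_{t=1}^N\xi_t\le\sqrt{2Na\Lambda}+b\Lambda .
\end{equation}
The second follows from Lieb's concavity theorem. For a fixed Hermitian $H$ and a random Hermitian $A$,
\begin{equation}\label{eq:lieb}
\E\tr e^{H+A}\le\tr e^{H+\log\E e^A}.
\end{equation}

\subsection{Local lower bounds}

For a state $\rho$ and an operator $B$, define the Fisher form
\begin{equation}
\mathcal I_\rho(B)=\sum_{y:\,\tr(\Pi_y\rho)>0}\frac{|\tr(\Pi_yB)|^2}{\tr(\Pi_y\rho)} .
\end{equation}
When $\rho$ is a product state, the associated sesquilinear form is the tensor product of the single-qubit forms.

\begin{lemma}\label{lem:local}
Let $\rho(x)$ be a smooth family of states defined near $x=0$. Suppose that all outcomes have positive probability under $\rho(0)$, that the derivatives $\Delta_i=\partial_i\rho(0)$ are linearly independent, and that $\mathcal I_{\rho(0)}(\sum_ix_i\Delta_i)\le|x|^2$ for all real $x$. Let $G=\sum_ig_i\Delta_i$ with independent standard Gaussians $g_i$, and let $\|\cdot\|_\star$ be any norm. For all sufficiently small $\epsilon$, an estimator whose error is at most $\epsilon$ with probability at least $2/3$ on this family needs $N\ge c\,(\E\|G\|_\star)^2/\epsilon^2$ i.i.d.\ copies.
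\end{lemma}

\begin{proof}
The Fisher matrix $F$ at $x=0$ satisfies $F\preceq\id$. It is invertible because the measurement is informationally complete. Let $G'=\sum_ig_i'\Delta_i$ with $g'\sim\mathcal N(0,F^{-1})$. The local asymptotic minimax theorem~\cite[Theorem~8.11]{vaart}, applied to the bowl-shaped loss that indicates $\|\cdot\|_\star>a$, states that every sequence of estimators obeys
\begin{equation}
\liminf_{N\to\infty}\ \sup_xP_x\!\left(\sqrt N\,\|\hat\rho-\rho(x)\|_\star>a\right)\ge P(\|G'\|_\star>a).
\end{equation}
Take $a$ to be half the median of $\|G'\|_\star$, so that the right side is at least $1/2$. The median of a norm of a centered Gaussian vector is at least a universal multiple of its mean~\cite[Section~3.1]{ledoux}. Also $\E\|G'\|_\star\ge\E\|G\|_\star$ by Jensen's inequality, because $F^{-1}\succeq\id$. Thus $a\ge c\,\E\|G\|_\star$.

It follows that for all $N$ beyond some $N_0$, success with probability $2/3$ requires $\epsilon>a/\sqrt N$. If $\epsilon\le a/\sqrt{N_0}$, smaller values of $N$ are excluded as well, since an estimator may ignore copies.
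\end{proof}

To bound $\E\|G\|_\star$ we use the following estimate for a rectangular Gaussian series $A=\sum_ig_iA_i$. With $S=\sum_iA_i^\dagger A_i$ and $S'=\sum_iA_iA_i^\dagger$,
\begin{equation}\label{eq:gauss}
\E\|A\|_1\ge\frac{(\tr S)^{3/2}}{\left(\|S\|_F^2+2\|S'\|_F^2\right)^{1/2}} .
\end{equation}
To see this, note that Wick's formula gives $\E\|A\|_4^4=\|S\|_F^2+\|S'\|_F^2+\sum_{i,j}\tr[(A_i^\dagger A_j)^2]$. The last sum is at most $\sum_{i,j}\|A_i^\dagger A_j\|_F^2=\|S'\|_F^2$. H\"older's inequality gives $\tr S=\E\|A\|_F^2\le(\E\|A\|_1)^{2/3}(\E\|A\|_4^4)^{1/3}$, and Eq.~\eqref{eq:gauss} follows.

\section{Proofs of Proposition~\ref{prop:concentration} and Theorem~\ref{thm:main}}\label{app:proofs}

\subsection{The variance parameter}

Taking $u=1$ in Eq.~\eqref{eq:K} gives $K_p\ge21/8=K_1$, so $v_{n,1}=(21/8)^n$. Taking $u=0$ gives $K_p\ge\frac52\,2^{1-1/p}$, so $v_{n,r}\ge(5/2)^n=R$.

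Now let $p=11/10$. All coefficients $\binom p{2k}$ are nonnegative, $\binom p2=p/20$, and $\binom p4>\binom p2/400$. For $0\le u\le1$, Taylor's theorem therefore gives
\begin{equation}
\frac{(1+u)^p+(1-u)^p}{2}\ge1+p\,\frac{u^2}{20}+\binom p2\frac{u^4}{400}\ge\left(1+\frac{u^2}{20}\right)^p .
\end{equation}
The denominator in Eq.~\eqref{eq:K} is thus at least $2^{-1/11}(1+u^2/20)$, while the numerator equals $\frac52(1+u^2/20)$. Hence $K_{11/10}=\frac52\,2^{1/11}$. The choices $p=1$ and $p=11/10$ prove Eq.~\eqref{eq:vbounds}, and $v_{n,d}=(5/2)^n$ follows.

\subsection{Proof of Lemma~\ref{lem:shot}}

\emph{One qubit.} Under the uniform distribution, $\bm y$ has vanishing first and third moments, and $\E\,\bm y\bm y^T=\id/3$. A state with Bloch vector $\bm b$ multiplies this distribution by $1+\bm b\cdot\bm y$. For every state we therefore have
\begin{equation}
\E\,\bm y=\bm b/3,\qquad \E\,\bm y\bm y^T=\id/3 .
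\end{equation}
Hence $\E\,\bm m=\bm b$ in Eq.~\eqref{eq:qubit}, so $D_{\bm u}$ is unbiased. With $x=\bm u\cdot\bm y$,
\begin{equation}
|\bm m|^2=9-6x+\tfrac34x^2+\tfrac14|\bm u|^2\le16,\qquad
\bm m\cdot\bm u=3x-\tfrac32x^2+\tfrac12|\bm u|^2 .
\end{equation}
The first relation gives $\|D_{\bm u}\|\le5/2$. If $\Omega/\tr\Omega$ has Bloch vector $\bm u$, the two relations give
\begin{equation}
\frac{\tr(\Omega D_{\bm u}^2)}{\tr\Omega}=\frac{1+|\bm m|^2}{4}+\frac{\bm m\cdot\bm u}{2}
=\frac52+\frac5{16}|\bm u|^2-\frac9{16}x^2 .
\end{equation}
The term linear in $x$ has cancelled, so the expectation does not depend on the state. Using $\E x^2=|\bm u|^2/3$ and the definition of $K_p$,
\begin{equation}\label{eq:onequbit}
\E\tr(\Omega D_{\bm u}^2)=\left(\frac52+\frac{|\bm u|^2}{8}\right)\tr\Omega\le K_p\|\Omega\|_p .
\end{equation}

\emph{Passing the weight on.} We claim that in Eq.~\eqref{eq:recursion},
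\begin{equation}\label{eq:pass}
\|W'\|_p\le\tr\!\left[\Omega\,D_{\bm u}(\bm y_1)^2\right].
\end{equation}
This inequality is closely related to King's multiplicativity theorem~\cite{king}, and we prove it directly. Since $W'\succeq0$, it is an equality for $p=1$. Let $p>1$ and $1/p+1/q=1$. By duality and the spectral decomposition of $D_{\bm u}^2$, it suffices to show that
\begin{equation}\label{eq:threelines}
\tr\!\left[W(\ketbra{a}\otimes B)\right]\le\bra a\Omega\ket a
\end{equation}
for all $\ket a\in\mathbb C^2$ and all $B\succeq0$ with $\tr B^q=1$. By continuity we may take $W$ and $B$ positive definite. The matrix-valued function
\begin{equation}
f(z)=W^{pz/2}\left(\Omega^{(1-pz)/2}\ket a\otimes B^{q(1-z)/2}\right)
\end{equation}
is analytic and bounded on the strip $0\le\operatorname{Re}z\le1$. On the line $\operatorname{Re}z=0$, the power of $W$ is unitary, so $\|f(z)\|_F^2=\bra a\Omega\ket a\tr B^q=\bra a\Omega\ket a$. On the line $\operatorname{Re}z=1$, the power of $B$ is unitary and $\tr_{2\cdots n}W^p=\Omega^p$, so $\|f(z)\|_F^2=\bra a\Omega^{1-p}\Omega^p\ket a=\bra a\Omega\ket a$. The three-lines theorem gives the same bound for $\|f(1/p)\|_F^2$, which is the left side of Eq.~\eqref{eq:threelines}.

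\emph{Induction on $n$.} The case $n=0$ is trivial. Hermiticity, the trace and the norm bound follow from the tensor product form. Given $\bm y_1$, the weight $W'$ is fixed, and the remaining outcomes come from measuring a conditional state $\rho_{\bm y_1}$ of $n-1$ qubits. By induction,
\begin{equation}
\E\,\mathsf D_W=\sum_{\bm y_1}P(\bm y_1)\,D_{\bm u}(\bm y_1)\otimes\rho_{\bm y_1}
=\sum_{\bm y_1}D_{\bm u}(\bm y_1)\otimes\tr_1[(\Pi_{\bm y_1}\otimes\id)\rho]=\rho .
\end{equation}
The last step holds because the single-qubit map $A\mapsto\sum_{\bm y}\tr(\Pi_{\bm y}A)D_{\bm u}(\bm y)$ is the identity. Finally, $\tr(W\mathsf D_W^2)=\tr(W'\mathsf D_{W'}^2)$ and $\|\Omega\|_p=\|W\|_p$. Induction and Eqs.~\eqref{eq:pass} and~\eqref{eq:onequbit} give
\begin{equation}
\E\tr(W\mathsf D_W^2)\le K_p^{n-1}\,\E\|W'\|_p\le K_p^{n-1}\,\E\tr(\Omega D_{\bm u}^2)\le K_p^n\|W\|_p .
\end{equation}
\qed

\subsection{Control of the observed second moment}

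Write $v=v_{n,r}$ and $\Lambda=\log(3d/\delta)=N\tau^2/(2v)$, and let $Z_t=\tr(W_t\hat\rho_t^2)$. We first show that for every sequence of outcomes,
\begin{equation}\label{eq:regret}
\kappa_r(V_N)\le(1+\tau)\sum_{t=1}^NZ_t+\frac{rR^2\Lambda}{\tau}.
\end{equation}
For $r=d$ this is immediate, since $\kappa_d(V_N)=\tr V_N=\sum_tZ_t$. For $r<d$ and $V\succeq0$, define
\begin{equation}
\Psi(V)=\min_{\mu\in\mathbb R}\left\{r\mu+\log\det\!\left(\id+e^{\tau V/R^2-\mu\id}\right)\right\}.
\end{equation}
The objective is convex in $\mu$, and differentiation shows that $\mu_t$ is the minimizer for $V_{t-1}$. Since $\log(1+e^x)\ge\max\{x,0\}$, we have $\Psi(V)\ge\tau\kappa_r(V)/R^2$. The choice $\mu=\log(d/r)$ gives $\Psi(0)\le r\log(ed/r)\le r\Lambda$.

Put $A=\tau V_{t-1}/R^2-\mu_t\id$ and $B=\tau\hat\rho_t^2/R^2$. Then $W_t=(\id+e^A)^{-1}e^A$ and $0\preceq B\preceq\tau\id$. Summing the Golden--Thompson inequality over all exterior powers of $\mathbb C^d$ gives
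\begin{equation}
\det\!\left(\id+e^{A+B}\right)\le\det\!\left(\id+e^Ae^B\right)=\det\!\left(\id+e^A\right)\det\!\left(\id+W_t(e^B-\id)\right).
\end{equation}
We use $\mu_t$ as a trial value in $\Psi(V_t)$. Since $e^B-\id\preceq(1+\tau)B$,
\begin{equation}
\Psi(V_t)-\Psi(V_{t-1})\le\tr\!\left[W_t(e^B-\id)\right]\le(1+\tau)\,\tau Z_t/R^2 .
\end{equation}
Summing over $t$ proves Eq.~\eqref{eq:regret}.

The weight $W_t$ is $\mathcal F_{t-1}$-measurable. It has $\|W_t\|_p\le r^{1/p}$, because $0\preceq W_t\preceq\id$ and $\tr W_t=r$. Lemma~\ref{lem:shot} therefore gives $\E_{t-1}Z_t\le rv$ and $0\le Z_t\le rR^2$, whichever state the source prepares. We apply Eq.~\eqref{eq:chernoff} with $\gamma=\tau$. With probability at least $1-\delta/3$,
\begin{equation}\label{eq:V}
\kappa_r(V_N)\le r\left[(1+\tau)^2Nv+(2+\tau)\frac{R^2\Lambda}{\tau}\right]\le rNv\left(1+3\tau+\tfrac32\tau^2\right).
\end{equation}
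The last step uses $R\le v$, which gives $R^2\Lambda/\tau\le Nv\tau/2$.

\subsection{Proof of Proposition~\ref{prop:concentration}}

We use the supermartingale behind matrix empirical Bernstein inequalities~\cite{wang}. Let $\eta=\tau/v$, so that $\eta\|\hat\rho_t\|\le\tau$. For $|x|\le\tau$ we have $x-x^2/[2(1-\tau)]\le\log(1+x)$. Since $\E_{t-1}\hat\rho_t=\rho_t$ and the logarithm is operator monotone,
\begin{equation}
\log\E_{t-1}\exp\!\left(\pm\eta\hat\rho_t-\frac{\eta^2\hat\rho_t^2}{2(1-\tau)}\right)\preceq\log(\id\pm\eta\rho_t)\preceq\pm\eta\rho_t .
\end{equation}
By Eq.~\eqref{eq:lieb}, for either sign the process
\begin{equation}
\tr\exp\!\left(\pm\eta\sum_{s\le t}(\hat\rho_s-\rho_s)-\frac{\eta^2V_t}{2(1-\tau)}\right)
\end{equation}
is a supermartingale starting at $d$. By Markov's inequality, both processes are at most $e^\Lambda$ at time $N$ with probability at least $1-2\delta/3$. On this event,
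\begin{equation}
\pm(\hat L_N-\bar\rho_N)\preceq\frac{\eta V_N}{2(1-\tau)N}+\frac{\Lambda}{\eta N}\,\id .
\end{equation}
Here $\Lambda/(\eta N)=\tau/2$. Applying $\kappa_r$ and inserting Eq.~\eqref{eq:V}, we find that with probability at least $1-\delta$,
\begin{equation}
\kappa_r\!\left(\pm(\hat L_N-\bar\rho_N)\right)\le\frac{r\tau}{2}\left[\frac{1+3\tau+\frac32\tau^2}{1-\tau}+1\right]
=r\tau\,\frac{1+\tau+\frac34\tau^2}{1-\tau}.
\end{equation}
For $\tau\le1/4$ this is at most $r\tau(1+3\tau)$. \qed

\subsection{Proof of Lemma~\ref{lem:projection}}

Let $E=L-\omega$, and let $H_\pm\succeq0$ denote the positive and negative parts of a Hermitian $H$. The projection has the form $\hat\rho=(L-x\id)_+$~\cite{guta}, where $x\ge0$ because $\tr L=1$. Thus $\hat\rho\preceq L+L_-$. Since $-L\preceq-E$, we have $\kappa_r(L_-)=\kappa_r(-L)\le\kappa_r(-E)$, and so
\begin{equation}
\kappa_r(\hat\rho-\omega)\le\kappa_r(E)+\kappa_r(-E)\le\epsilon/2 .
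\end{equation}

For the other sign, let $Q$ project onto the support of $\hat\rho$, and let $k$ be its rank. If $k<r$, then $\hat\rho-\omega$ has fewer than $r$ positive eigenvalues, and
\begin{equation}
\kappa_r(\omega-\hat\rho)\le\tr(\omega-\hat\rho)_+=\tr(\hat\rho-\omega)_+=\kappa_r(\hat\rho-\omega)\le\epsilon/2 .
\end{equation}
If $k\ge r$, then $kx=\tr(QL)-1\le\tr(QE)\le\frac kr\kappa_r(E)$, because $\frac rkQ\in\mathcal T_r$. From $\hat\rho\succeq L-x\id$ we again obtain $\kappa_r(\omega-\hat\rho)\le rx+\kappa_r(-E)\le\epsilon/2$. This proves the Ky Fan bound.

Finally, let $\alpha$ and $\beta$ be states, and let $\alpha_r\preceq\alpha$ retain the $r$ largest eigenvalues of $\alpha$. The operator $\alpha_r-\beta$ has at most $r$ positive eigenvalues, so
\begin{equation}
\tfrac12\|\alpha-\beta\|_1=\tr(\alpha-\beta)_+\le\tr(\alpha_r-\beta)_++\Sigma_r(\alpha)\le\kappa_r(\alpha-\beta)+\Sigma_r(\alpha).
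\end{equation}
Applying this to both orderings of $\omega$ and $\hat\rho$ proves the trace-norm bound. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $x=\epsilon/(4r)$. Equation~\eqref{eq:main} says that $\tau\le x/(1+4x)$. Hence $\tau<1/4$ and $\tau(1+3\tau)\le x$. Proposition~\ref{prop:concentration} gives $\kappa_r(\pm(\hat L_N-\bar\rho_N))\le\epsilon/4$, and Lemma~\ref{lem:projection} gives both conclusions.

If the protocol is run with target rank $1$, Proposition~\ref{prop:concentration} gives $\|\hat L_N-\bar\rho_N\|\le\tau(1+3\tau)$, with $\tau$ computed from $v_{n,1}=(21/8)^n$. On this single event, $\kappa_r(\pm(\hat L_N-\bar\rho_N))\le r\tau(1+3\tau)$ for every $r$, and the same argument applies. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Choice of a product state}

Write $v=v_{n,r}$. For $0\le b\le1/2$, let
\begin{equation}
\lambda_\pm(b)=\frac{5\pm b-b^2}{2},\qquad \mathsf M_b=\operatorname{diag}(\lambda_+(b),\lambda_-(b)).
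\end{equation}
These eigenvalues lie in $[17/8,21/8]$. We claim that for suitable $b_1,\dots,b_n$, the matrix $\mathsf M=\bigotimes_j\mathsf M_{b_j}$ has an eigenvalue $\lambda\ge cv$ of multiplicity at least $cr/n^3$. For $r=1$ take all $b_j=1/2$, and for $r=d$ take all $b_j=0$. In these two cases $\lambda=v$ has multiplicity $r$.

For general $r$, let $h(w)$ be the binary entropy in nats, and let $f(b,w)=w\log\lambda_+(b)+(1-w)\log\lambda_-(b)$ for $w\in[0,1]$. We first check that for every $s\ge0$,
\begin{equation}\label{eq:dual}
\max_{b,w}\left\{nf(b,w)+s\,[nh(w)-\log r]\right\}\ge\log v .
\end{equation}
If $s>1/11$, take $b=0$ and $w=1/2$, and use Eq.~\eqref{eq:vbounds}. If $s\le1/11$, put $p=1/(1-s)$. The Gibbs variational principle gives $\max_w[f(b,w)+sh(w)]=\log\|\mathsf M_b\|_{1/s}$. Moreover,
\begin{equation}
\frac52+\frac{u^2}{8}=\frac{1+u}{2}\,\lambda_+(u/2)+\frac{1-u}{2}\,\lambda_-(u/2),
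\end{equation}
so H\"older's inequality gives $K_p\le\max_b\|\mathsf M_b\|_{1/s}$. The left side of Eq.~\eqref{eq:dual} is therefore at least $\log(K_p^nr^{-s})\ge\log v$.

The points $(nf(b,w),nh(w))$ form a compact subset of the plane. By Eq.~\eqref{eq:dual} and $nh(1/2)\ge\log r$, no line strictly separates this set from the quadrant $[\log v,\infty)\times[\log r,\infty)$. Hence its convex hull meets the quadrant. By Carath\'eodory's theorem, some mixture of three points, with parameters $(b^{(i)},w_i)$ and probabilities $\pi_i$, lies in the quadrant.

Divide the qubits into three blocks with sizes $n_i$ satisfying $|n_i-\pi_in|\le1$, and use $b^{(i)}$ on block $i$. Choose integers $k_i$ with $|k_i-w_in_i|\le1$, as close to $n_i/2$ as possible. The standard entropy bound gives $\binom{n_i}{k_i}\ge e^{n_ih(w_i)}/(n+1)$. There are thus at least $cr/n^3$ basis strings with exactly $k_i$ zeros in block $i$ for each $i$. They share one eigenvalue $\lambda$ of $\mathsf M$. The roundings change $\log\lambda$ by a bounded amount, so $\lambda\ge cv$. This proves the claim.

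\subsection{Proof of part (a)}

On a qubit with parameter $b$, define
\begin{equation}
F_0=\frac{\id+b\sigma_3}{2},\qquad F_1=\frac{\sqrt3}{2}\sigma_1,\qquad F_2=\frac{\sqrt3}{2}\sigma_2,\qquad F_3=\frac{\sqrt{3(1-b^2)}}{2}\sigma_3 .
\end{equation}
Summing over the six outcomes shows that these operators are orthonormal for $\mathcal I_{F_0}$. They also satisfy $\sum_aF_a^2=\mathsf M_b$.

Let $F_{\bm a}$, $\bm a\in\{0,1,2,3\}^n$, be their tensor products for the parameters $b_j$ chosen above. The state $\rho=F_{\bm 0}$ has full rank, and all other $F_{\bm a}$ are traceless. The family $\rho(x)=\rho+\sum_{\bm a\ne\bm0}x_{\bm a}F_{\bm a}$ therefore satisfies the hypotheses of Lemma~\ref{lem:local}.

Let $Q$ project onto $k$ eigenvectors of $\mathsf M$ with eigenvalue $\lambda$, where $k$ is the smaller of $r$ and the multiplicity. Then $\|G\|_{(r)}\ge\|GQ\|_1$, and we apply Eq.~\eqref{eq:gauss} with $A_{\bm a}=F_{\bm a}Q$. We have $S=Q(\mathsf M-\rho^2)Q$. Since $\lambda\ge2$, this gives $\frac\lambda2Q\preceq S\preceq\lambda Q$.

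Next, $0\preceq S'\preceq\sum_{\bm a}F_{\bm a}QF_{\bm a}$. The single-qubit map $B\mapsto\sum_aF_aBF_a$ is self-adjoint for the Frobenius inner product. It multiplies off-diagonal entries by $-(1-b^2)/2$, and on diagonal matrices its eigenvalues are $1-\frac{b^2}2\pm\frac12\sqrt{9+b^2}$. All these numbers have modulus at most $5/2$. Taking tensor products gives
\begin{equation}
\|S'\|_F\le(5/2)^n\sqrt k\le v\sqrt k\le C\lambda\sqrt k .
\end{equation}
Equation~\eqref{eq:gauss} now yields $\E\|G\|_{(r)}\ge ck\sqrt v$. Lemma~\ref{lem:local} gives $N\ge ck^2v/\epsilon^2$, where $k\ge cr/n^3$ in general and $k=r$ for $r\in\{1,d\}$. \qed

\subsection{Proof of part (b)}

We rotate the support of a flat state, as in Refs.~\cite{butucea,nayak}, and add a fixed pure state to make all outcome probabilities positive. Let $k$ be the largest integer with $2^k\le r-1$, so that $k<n$ and $2^k\ge r/2$. Put $U=\id_{2^k}\otimes\ket{0}^{\otimes(n-k)}$ and $\rho_*=2^{-k}UU^\dagger$.

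The parameters are indexed by pairs $i=(P,z)$, where $P$ is a $k$-qubit Pauli string of weight $|P|$ and $z\in\{0,1\}^{n-k}$ is nonzero. Define
\begin{equation}
w_i=3^{|P|}(3/2)^{|z|},\qquad A_i=\sqrt{w_i/2}\;P\otimes\ket z,\qquad U_x=U+\sum_ix_iA_i .
\end{equation}
Choose a unit vector $\ket\phi$ that is not orthogonal to any product of Pauli eigenvectors, and set
\begin{equation}
\rho(x)=\frac12\,\frac{U_xU_x^\dagger}{\tr(U_xU_x^\dagger)}+\frac12\ketbra\phi .
\end{equation}
These states have rank at most $r$. Since $A_i^\dagger U=0$, the derivatives are $\Delta_i=(B_i+B_i^\dagger)/2$ with $B_i=2^{-k}A_iU^\dagger$. They are linearly independent.

For the qubit state $\id/2$, the operators $\id/2$ and $\sigma_a/2$ are orthogonal in the Fisher form, with values $1$ and $1/3$. For the state $\ketbra0$, the operators $\ketbra0$ and $\ketbra{1}{0}$ are orthogonal, with values $1$ and $2/3$. Hence the $B_i$ are orthogonal for $\mathcal I_{\rho_*}$, and $\mathcal I_{\rho_*}(B_i)=1/2$. Any outcome with $\tr(\Pi_y\rho_*)=0$ has $\Pi_yU=0$, and thus $\tr(\Pi_yB_i)=0$. Using $\rho(0)\succeq\rho_*/2$, we obtain
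\begin{equation}
\mathcal I_{\rho(0)}\Big(\sum_ix_i\Delta_i\Big)\le2\,\mathcal I_{\rho_*}\Big(\sum_ix_iB_i\Big)=|x|^2 ,
\end{equation}
so Lemma~\ref{lem:local} applies.

We have $\|G\|_1\ge\|GU\|_1=2^{-k-1}\|\sum_ig_iA_i\|_1$. Let
\begin{equation}
w=\frac12\sum_iw_i=\frac{10^k}{2}\left[(5/2)^{n-k}-1\right]\ge\frac3{40}\,r^2(5/2)^n .
\end{equation}
In Eq.~\eqref{eq:gauss}, $S=w\id_{2^k}$, and $S'$ is $\id_{2^k}$ tensored with a nonnegative diagonal matrix of trace $w$. Both have squared Frobenius norm at most $2^kw^2$. Hence $\E\|G\|_1\ge\sqrt{w/12}$, and Lemma~\ref{lem:local} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:design}}\label{app:design}

We control the accumulated error with a barrier potential~\cite{bss,sv}, written as a regularized maximum as in Ref.~\cite{alo}. A single barrier cannot absorb the rare outcomes that are strongly aligned with the current error. We therefore use barriers at doubly exponentially spaced scales, in the spirit of the layered induction of Ref.~\cite{azar}.

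\subsection{The design property}

For Hermitian $A$, let $a_A=d\tr(AP_Y)$. When $Y$ is uniformly distributed, the $2$-design identity says that $a_A$ has mean $\tr A$ and second moment $\frac d{d+1}[(\tr A)^2+\tr A^2]$. Its variance is thus at most $\|A\|_F^2$. The outcome distribution of a state $\rho$ has density $a_\rho$ with respect to the uniform one, and $a_\rho$ has second moment at most $2$. The Cauchy--Schwarz inequality gives, for every state,
\begin{equation}\label{eq:cs}
\E_\rho\,|a_A-\tr A|\le\sqrt2\,\|A\|_F .
\end{equation}

\subsection{The potential}

Let $\theta_0=1$, $\theta_{j+1}=\theta_j^{9/8}/2$ and $s_j=\theta_j^8$. Then $\sum_{j\ge0}\theta_j\le2$ and $s_{j+1}=\theta_j^9/256$. Let $J$ be the least index with $s_J\le r/d$. Since $\log_2(1/\theta_j)=8[(9/8)^j-1]$, we have $J+1\le C\log\log(16d/r)$.

We add an index $*$ with $s_*=r/d$ and $\theta_*=1$. For $j\in\mathcal J=\{*,0,\dots,J-1\}$, let $\beta_j=s_j(\theta_j\sqrt{dN}+36d)$. For Hermitian $H$, define
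\begin{equation}
\Phi(H)=\max_{T\in\mathcal T_r}\Big\{\tr(TH)+\sum_{j\in\mathcal J}\beta_j\log\det(\id+T/s_j)\Big\}.
\end{equation}
The maximizer is unique by strict concavity. From $0\le\log\det(\id+T/s_j)\le r/s_j$ we get
\begin{equation}\label{eq:range}
\kappa_r(H)\le\Phi(H),\qquad \Phi(0)\le3r\sqrt{dN}+36\,dr(J+1).
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $T$ be the maximizer for $H$, and let $X=\sum_{j\in\mathcal J}X_j$ with Hermitian $X_j$. Put $B_j=(T+s_j\id)^{1/2}X_j(T+s_j\id)^{1/2}$. If $\|B_j\|_F\le\beta_j/2$ for all $j$, then
\begin{equation}
0\le\Phi(H+X)-\Phi(H)-\tr(TX)\le\sum_{j\in\mathcal J}\|B_j\|_F^2/\beta_j .
\end{equation}
\end{lemma}

\begin{proof}
The lower bound follows by using $T$ as a trial point. Let $T'$ be the maximizer for $H+X$, and put $C_j=(T+s_j\id)^{-1/2}(T'-T)(T+s_j\id)^{-1/2}$, so that $\id+C_j\succ0$. First-order optimality of $T$ gives $\tr[H(T'-T)]+\sum_j\beta_j\tr C_j\le0$. With $b_j=B_j/\beta_j$, the quantity to be bounded is therefore at most
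\begin{equation}
\sum_j\beta_j\left[\tr(b_jC_j)-\tr C_j+\log\det(\id+C_j)\right].
\end{equation}
The matrix $(\id-b_j)(\id+C_j)$ has positive eigenvalues, so its log-determinant is at most $\tr(C_j-b_j-b_jC_j)$. Each bracket is thus at most $-\tr b_j-\log\det(\id-b_j)$. This is at most $\tr b_j^2$, because $\|b_j\|\le1/2$.
\end{proof}

\subsection{One round}

Fix a sign, and let $H_t=\pm\sum_{s\le t}(\hat\rho_s-\rho_s)$. Condition on $\mathcal F_{t-1}$, and let $T$ be the maximizer for $H_{t-1}$. Write $P_{Y_t}=\psi\psi^\dagger$ with a unit vector $\psi$. The increment is $X=\pm[(d+1)\psi\psi^\dagger-\id-\rho_t]$. We split the change of the potential as
\begin{equation}
\Phi(H_t)-\Phi(H_{t-1})=\xi_t+Z_t,\qquad \xi_t=\tr(TX).
\end{equation}

For any $T'\in\mathcal T_r$, the number $\tr(T'X)$ is $\pm(d+1)$ times the deviation of $\psi^\dagger T'\psi\in[0,1]$ from its conditional mean. Hence $|\xi_t|\le2d$ and $0\le Z_t\le4d$. Since $a_T$ and $\tr T$ lie in $[0,d]$, Eq.~\eqref{eq:cs} gives
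\begin{equation}\label{eq:weakvar}
\E_{t-1}\xi_t=0,\qquad \E_{t-1}\xi_t^2\le4d\,\E_{t-1}|a_T-\tr T|\le4d\sqrt{2r}.
\end{equation}

It remains to bound $\E_{t-1}Z_t$. For $0\le j<J$, let $Q_j$ be the spectral projector of $T$ for the interval $(s_{j+1},s_j]$, and set
\begin{equation}
\psi_j=Q_j\psi,\qquad \alpha_j=d\,\psi_j^\dagger T\psi_j=a_{TQ_j},\qquad m_j=\tr(TQ_j).
\end{equation}
Call $j$ \emph{heavy} if $\alpha_j>m_j+r\theta_j$. Let $\phi=\psi-\sum_{j\text{ heavy}}\psi_j$. For heavy $j$, let $\phi_j=\phi+\sum_{l>j,\ l\text{ heavy}}\psi_l$. Telescoping shows that $X=\sum_{j\in\mathcal J}X_j$, where
\begin{equation}
X_*=\pm\left[(d+1)\phi\phi^\dagger-\id-\rho_t\right],\qquad
X_j=\pm(d+1)\left(\psi_j\psi_j^\dagger+\psi_j\phi_j^\dagger+\phi_j\psi_j^\dagger\right)\quad\text{for heavy }j,
\end{equation}
and $X_j=0$ otherwise.

The eigenvalues of $T$ outside all the intervals are at most $s_*$. Therefore
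\begin{equation}
\phi^\dagger T\phi\le s_*+\frac1d\sum_{j=0}^{J-1}(m_j+r\theta_j)\le4s_* .
\end{equation}
Together with $\tr(T+s_*\id)\le2r$ and $\id+\rho_t\preceq2\id$, this gives
\begin{equation}
\|B_*\|_F\le2d\cdot5s_*+4r=14r\le\beta_*/2 .
\end{equation}
For heavy $j$ we have $s_*\le s_j$. Hence $\phi_j^\dagger(T+s_j\id)\phi_j\le6s_j$ and $\psi_j^\dagger(T+s_j\id)\psi_j\le2s_j\|\psi_j\|^2$, so that
\begin{equation}
\|B_j\|_F\le2ds_j\left(2\|\psi_j\|^2+2\sqrt{12}\,\|\psi_j\|\right)\le18\,ds_j\|\psi_j\|\le\beta_j/2 .
\end{equation}
Lemma~\ref{lem:smooth} now gives
\begin{equation}\label{eq:Z}
Z_t\le196\,r\sqrt{\frac dN}+324\sqrt{\frac dN}\sum_{j\text{ heavy}}\frac{s_j}{\theta_j}\,d\|\psi_j\|^2 .
\end{equation}

If $j$ is heavy, then $m_j\le r<(\alpha_j-m_j)/\theta_j$, and so
\begin{equation}
d\|\psi_j\|^2\le\frac{\alpha_j}{s_{j+1}}\le\frac{2|\alpha_j-m_j|}{\theta_js_{j+1}} .
\end{equation}
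Since $\|TQ_j\|_F^2\le rs_j$, Eq.~\eqref{eq:cs} gives $\E_{t-1}|\alpha_j-m_j|\le\sqrt{2rs_j}$. The expected contribution of index $j$ to the sum in Eq.~\eqref{eq:Z} is thus at most
\begin{equation}
\frac{2\sqrt{2r}\,s_j^{3/2}}{\theta_j^2s_{j+1}}=512\sqrt{2r}\,\theta_j .
\end{equation}
Summing over $j$ yields $\E_{t-1}Z_t\le Cr\sqrt{d/N}$.

\subsection{Summing over rounds}

Let $\Lambda=\log(4/\delta)$. For each sign, apply Eq.~\eqref{eq:freedman} to $\xi_t$, with the variance bound~\eqref{eq:weakvar}, and apply Eq.~\eqref{eq:chernoff} with $\gamma=1$ to $Z_t$. By Eq.~\eqref{eq:range} and a union bound, with probability at least $1-\delta$,
\begin{equation}
\kappa_r\!\left(\pm(\hat L_N-\bar\rho_N)\right)\le C\left[\sqrt{\frac{d\,(r^2+\sqrt r\,\Lambda)}{N}}+\frac dN\left(r\log\log\frac{16d}{r}+\Lambda\right)\right].
\end{equation}
For $\epsilon\le2$, Eq.~\eqref{eq:design} with a large enough constant makes the right side at most $\epsilon/4$. Lemma~\ref{lem:projection} then gives Eq.~\eqref{eq:goal}. \qed

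\end{document}
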